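# How Much Survival Can Shareholder Value Buy? Sharp Limits on Payout Regulation under Reduced-Form Liquidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanzi, Wong and Zhu (2026) prolong the life of a firm exposed to a liquidation hazard by banning dividends below a solvency level. We ask how much survival any payout rule can buy if shareholders must keep, at all times, a fraction $p$ of their optimal value. The surplus is a diffusion with positive Lipschitz coefficients. When the slope of the drift is bounded by a constant below $p$ times the discount rate, we bound the expected survival time of every strategy, however history-dependent. Among payout caps that the firm willingly exhausts and that leave its value concave, one explicit cap maximises the lifetime path by path. We then find the exact small-noise exponent of the best survival gain in four classes of rules. For constant coefficients and $\lambda=\log(1/p)$, the exponents are, up to a common factor, $\lambda$ for bans, $(e^\lambda-1)/2$ for caps with concave value, $\sinh\lambda$ for caps with non-decreasing value, and $e^\lambda-1$ for all strategies. Bans can therefore be beaten by an exponential factor. If the permitted loss is instead a fixed amount, bans attain the optimal exponent.

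## 1. Introduction

### 1.1. Background and motivation

A firm that retains more capital lives longer, and its shareholders pay for this through delayed dividends. Avanzi, Wong and Zhu (2026), henceforth AWZ, study this exchange for a diffusion surplus. Liquidation occurs at a state-dependent rate in a distress zone, and dividends are forbidden below a solvency level. Their examples show that raising this level buys much survival for little value. They also show that a binding ban makes shareholder value convex just below the payout level.

These findings raise two questions.

- A ban is one payout rule among many. *At a given cost to shareholders, how much longer could the firm be made to live?*
- Where value is convex, shareholders gain from fair gambles. *How much survival is available from rules that do not create this incentive?*

We keep the liquidation regime fixed and measure cost by the largest proportion of their value that shareholders ever give up. The constraint has to hold at all times, because a constraint at time zero alone can permit infinite expected survival at negligible cost (Remark 2.1).

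### 1.2. Related literature

**Barriers and solvency constraints.** Optimal dividend barriers for general diffusions go back to Shreve, Lehoczky and Gaver (1984). Paulsen (2003) and Lindensjö and Lindskog (2019) impose a minimum payout level. Federico, Modena and Regis (2025) consider state-contingent dividend taxes and bans. The liquidation intensity is that of Albrecher, Gerber and Shiu (2011). AWZ, the closest work, compare a few designs numerically but give no bound on what other payout rules could achieve.

**Dividends against lifetime.** Thonhauser and Albrecher (2007) add a reward for discounted lifetime to the objective. Hernández and Junca (2015) and Hernández, Junca and Moreno-Franco (2018) constrain the discounted lifetime at time zero. Our test functions borrow their Lagrangian form. Here lifetime is undiscounted, and the constraint is on continuation values, as in dynamic contracting (DeMarzo and Sannikov, 2006).

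**Affine payouts.** Avanzi and Wong (2012) proposed dividend rates proportional to surplus. Renaud and Simard (2020) and Locas and Renaud (2022) solve the firm's problem under a given linear or concave cap. The factor $k/(k+\delta)$, by which a payout slope $k$ scales marginal value at high surplus, already appears in Renaud and Simard. We optimise over the cap itself. That freedom to gamble imposes concavity, and so favours linear rules, is an idea from contract theory (Barron, Georgiadis and Swinkels, 2020). Our oscillating caps use the classical relaxation technique of Young (1969).

### 1.3. Statement of contributions

All results assume the model of Section 2. We write $\delta$ for the discount rate and $r$ for the largest slope of the drift above the solvency level.

**A ceiling for all strategies.** If $r<p\delta$, the expected survival time of every strategy that guarantees a fraction $p$ has an explicit bound (Theorem 3.1). For increasing affine drift, bounded volatility and a slack initial solvency constraint, the threshold $p=r/\delta$ is sharp (Corollary 4.1).

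**The best gambling-proof cap.** Among caps that the firm willingly exhausts and that keep value concave above the optimal barrier, we identify one that maximises the lifetime on every path (Theorem 4.1). This holds at every noise level. For affine drift, the cap is affine above that barrier.

**Four sharp exponents.** For $r<p\delta$ and vanishing noise, Theorem 5.1 gives the exact exponent for bans, for caps with concave value and for all strategies. Under a monotonicity condition on the coefficients, it also covers caps with non-decreasing value. Bans are strictly suboptimal, and caps depending only on current surplus reach the ceiling's exponent.

**Where bans cannot be improved.** For concave drift and a slack initial solvency constraint, no strategy that is always as good for shareholders as a given ban has longer expected survival (Theorem 3.2). Bans also have the optimal small-noise exponent when the permitted loss is a fixed amount (Proposition 5.1).

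### 1.4. Paper structure

Section 2 sets up the model. Sections 3, 4 and 5 treat general strategies, gambling-proof caps and the small-noise limit. Section 6 evaluates the formulas and Section 7 concludes. Appendix A contains the proofs.

## 2. Mathematical formulation

Fix liquidation, distress and solvency levels $a_0\le a_d\le a_s$. The surplus follows
$$dR_t=\mu(R_t)\,dt+\sigma(R_t)\,dW_t-dD_t,\qquad R_{0-}=x>a_0 .$$
The functions $\mu$ and $\sigma$ are positive and Lipschitz on $[a_0,\infty)$. This is more restrictive than AWZ, who allow jumps between zones and drift of either sign, but it covers their design comparison. We assume
$$r:=\operatorname*{ess\,sup}_{x>a_s}\mu'(x)<\delta,\qquad \delta>0.$$
The intensity $\omega\ge0$ is bounded, non-increasing, continuous on $(a_0,a_d)$ and zero on $[a_d,\infty)$.

A *strategy* is an adapted, non-decreasing càdlàg process $D$ with $D_{0-}=0$ that increases only at times when $R_t\ge a_s$ after the payment. Any filtration in which $W$ is a Brownian motion is allowed. Let $\tau$ be the hitting time of $a_0$ and let $K_t=\exp(-\int_0^t\omega(R_s)\,ds)$. With $\xi$ a unit exponential variable independent of the filtration, the liquidation time is
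$$T=\tau\wedge\inf\{t:K_t\le e^{-\xi}\},\qquad\text{so that}\qquad \mathbb E_xT=\mathbb E_x\int_0^\tau K_t\,dt .$$
The initial and continuation values of shareholders are
$$\mathcal P_D(x)=\mathbb E_x\int_{[0,\tau]}e^{-\delta t}K_t\,dD_t,\qquad Y_t=\mathbb E_x\Big[\int_{(t,\tau]}e^{-\delta(s-t)}\frac{K_s}{K_t}\,dD_s\,\Big|\,\mathcal F_t\Big].$$

Put $A=\sigma^2/2$ and $\mathcal Lf=Af''+\mu f'-\omega f$. Let $\mathcal C$ be the set of functions on $[a_0,\infty)$ that vanish at $a_0$ and have a locally Lipschitz derivative. Differential equations and inequalities are understood almost everywhere.

We use the following results from AWZ (Sections 3 and 4). For the model without a distress zone, see also Shreve et al. (1984) and Paulsen (2003). Let $g\in\mathcal C$ solve $\mathcal Lg=\delta g$ with $g'(a_0)=1$.

- The barrier strategy at $b$ has value $V_b=g/g'(b)$ on $[a_0,b]$, with slope one beyond $b$.
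- Its expected survival time $m_b\in\mathcal C$ solves $\mathcal Lm_b=-1$ below $b$ and is constant beyond $b$.
- The barrier $b^*=\inf\{b\ge a_s:\delta g(b)\ge\mu(b)g'(b)\}$ is finite and optimal.
- The optimal value $V=V_{b^*}$ is concave on $[a_s,\infty)$, and $V'\ge1$ there.

The function
$$z=\delta V-\mu$$
is non-negative and strictly increasing on $[b^*,\infty)$. It is the running cost of holding excess capital.

Raising the solvency level to $b>b^*$, with the coefficients unchanged, leads the firm to use the barrier $b$. We call this strategy the *ban at $b$*.

**Definition 2.1.** A strategy *guarantees* a function $F$ if $\mathcal P_D(x)\ge F(x)$ and, for almost every $t$, $Y_t\ge F(R_t)$ almost surely on $\{t<\tau\}$.

**Remark 2.1.** Suppose that $\inf\mu>0$ and $\sigma$ is bounded. Use the barrier $b^*$ until time $n$ and pay nothing afterwards. This costs at most $e^{-\delta n}V(b^*)$ at time zero, yet $\mathbb P(T=\infty)>0$. Definition 2.1 excludes such deferred expropriation.

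A *schedule* is a locally bounded Borel function $c\ge0$ that vanishes below $a_s$. It prescribes $dD_t=c(R_t)\,dt$, and the resulting equation has a unique strong solution (Zvonkin, 1974, with localisation). Write $U_c$ for its value and $m_c$ for its expected survival time. Solving the linear Dirichlet problem on bounded intervals and applying Itô's formula shows that $U_c\in\mathcal C$ and
$$\mathcal LU_c-\delta U_c+c\,(1-U_c')=0. \tag{2.1}$$
By the Markov property, the schedule guarantees $F$ whenever $U_c\ge F$.

**Definition 2.2.** A schedule is *voluntary* if $c(1-U_c')\ge0$ almost everywhere. A voluntary schedule is *monotone* if $U_c$ is non-decreasing on $[b^*,\infty)$, and *gambling-proof* if $U_c$ is concave on $[b^*,\infty)$.

If a voluntary schedule is imposed as a cap, (2.1) is the firm's HJB equation, so paying the full cap is optimal. Monotonicity removes the incentive to destroy capital above $b^*$. Concavity removes the incentive to add fair noise there. Below $a_s$ every $U_c$ is a multiple of $V$, so no schedule affects the sign of the curvature in that region.

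## 3. Survival bounds for all strategies

We start with a verification result for the regulator's problem.

**Lemma 3.1.** Let $\kappa>0$. Suppose that $f\in\mathcal C$ is non-negative, that $f'\ge1$ on $[a_s,\infty)$, and that $\mathcal Lf\le\delta F-\kappa$. Then every strategy that guarantees $F$ satisfies
$$\kappa\,\mathbb E_xT\le f(x)-\mathcal P_D(x).$$

The lemma lets us compare an arbitrary strategy with a ban placed sufficiently high.

**Theorem 3.1.** Let $F=pV-\Delta$, where $0<p\le1$, $\Delta\ge0$ and $r<p\delta$. Take $B>b^*$ such that $\kappa:=\delta F(B)-\mu(B)>0$, which holds for all large $B$. Every strategy that guarantees $F$ satisfies
$$\mathbb E_xT\le m_B(x)+\frac{(V-F)(x)+\delta\,(V-F)(b^*)\,m_B(x)}{\kappa}. \tag{3.1}$$

When the guaranteed function is itself the value of a ban, the lemma gives an exact answer.

**Theorem 3.2.** Suppose that $b^*>a_s$ and that $\mu$ is concave on $[a_s,\infty)$. Let $b>b^*$. Then $\kappa_b:=\delta V_b(b)-\mu(b)>0$, and every strategy that guarantees $V_b$ satisfies
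$$\mathbb E_xT\le m_b(x)-\frac{\mathcal P_D(x)-V_b(x)}{\kappa_b}\le m_b(x).$$

To outlive such a ban, a rule must leave shareholders worse off in some state. A proportional guarantee leaves room for this, because the ratio $V_b/V$ is smallest at low surplus and tends to one at high surplus.

## 4. The best gambling-proof schedule

For $0<p<1$, define
$$c_p(x)=\frac{p}{1-p}\,z(x)\,\mathbf 1_{\{x>b^*\}}. \tag{4.1}$$

**Theorem 4.1.**

(i) We have $U_{c_p}=pV$. In particular, $c_p$ is gambling-proof, and its value is concave on all of $[a_s,\infty)$.

(ii) If $c$ is gambling-proof and $U_c\ge pV$, then $c\ge c_p$ almost everywhere. For the same $x$, $W$ and $\xi$, the liquidation times satisfy $T^{c}\le T^{c_p}$ almost surely.

Hence $c_p$ is also optimal in its class for survival to any fixed horizon. If $\mu$ is affine above $a_s$ and $b^*>a_s$, then
$$c_p(x)=\frac{p(\delta-r)}{1-p}\,(x-b^*)^+ .$$
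The firm pays dividends at a rate proportional to its excess capital. This rule shows that the slope condition in Theorem 3.1 cannot be relaxed.

**Corollary 4.1.** Suppose that $\mu$ is affine on $[a_s,\infty)$ with slope $r\in(0,\delta)$, that $\sigma$ is bounded, and that $b^*>a_s$. If $p>r/\delta$, then $\mathbb E_xT$ is bounded over all strategies that guarantee $pV$. If $p\le r/\delta$, then $\mathbb P_x(T=\infty)>0$ under $c_p$.

Every ban has a finite expected lifetime. Even for constant drift, bans fall far behind when the permitted cost is large.

**Corollary 4.2.** Let $\mu$ and $\sigma$ be constant, let $b^*>a_s$, and put $\Theta=2\mu^2/(\delta\sigma^2)$. Start at $b^*$ and let $p\downarrow0$. Bans with $V_b\ge pV$ have expected survival bounded by a power of $1/p$, whereas $\log m_{c_p}(b^*)\sim\Theta/(2p)$. Uniformly over strategies that guarantee $pV$, we have $\log\mathbb E_{b^*}T\le(1+o(1))\,\Theta/p$.

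## 5. Sharp small-noise exponents

Replace $\sigma^2$ by $\varepsilon\sigma^2$ and keep the other data fixed. Then $V$, $b^*$ and $m^*:=m_{b^*}(b^*)$ depend on $\varepsilon$. Fix $p\in(0,1)$ with $r<p\delta$. For a class of rules, define the best *survival gain* by
$$\Gamma(\varepsilon)=\sup\,\mathbb E_{b^*}T/m^* .$$
We consider four classes:

- $\Gamma_{\rm ban}$: bans with $V_b\ge pV$;
- $\Gamma_{\rm gp}$: gambling-proof schedules with $U_c\ge pV$;
- $\Gamma_{\rm mon}$: monotone schedules with $U_c\ge pV$;
- $\Gamma_{\rm all}$: all strategies that guarantee $pV$.

On $[a_s,\infty)$ put
$$v(x)=\frac{\mu(a_s)}{\delta}+x-a_s,\qquad z_0=\delta v-\mu,\qquad N=\mu-p\delta v .$$
There are unique levels $H,\hat b>a_s$ such that
$$N(H)=0,\qquad \int_{a_s}^{\hat b}\frac{\delta-\mu'}{\mu}\,dx=\log\frac1p .$$
For the monotone class only, we also assume that
$$\mu\ \text{ and }\ \mu/\sigma^2\ \text{ are non-decreasing on }[a_s,\infty). \tag{5.1}$$

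**Theorem 5.1.** Let $0<p<1$ and $r<p\delta$. As $\varepsilon\downarrow0$, the quantities $\varepsilon\log\Gamma_{\rm ban}$, $\varepsilon\log\Gamma_{\rm gp}$ and $\varepsilon\log\Gamma_{\rm all}$ converge respectively to
$$I_{\rm ban}=\int_{a_s}^{\hat b}\frac{2\mu}{\sigma^2}\,dx,\qquad I_{\rm gp}=\int_{a_s}^{H}\frac{2}{\sigma^2}\Big(\mu-\frac{p\,z_0}{1-p}\Big)dx,\qquad I_{\rm all}=\int_{a_s}^{H}\frac{2\mu}{\sigma^2}\,dx .$$
We have $I_{\rm ban}<I_{\rm all}$, and the limit $I_{\rm all}$ is unchanged if only voluntary schedules are allowed. Under (5.1),
$$\varepsilon\log\Gamma_{\rm mon}\to I_{\rm mon}=\int_{a_s}^{H}\frac{2(\mu-pz_0)}{\sigma^2}\,dx,\qquad\text{and}\qquad \max(I_{\rm ban},I_{\rm gp})<I_{\rm mon}<I_{\rm all}.$$

The schedules that approach $I_{\rm all}$ resemble a ladder. On thin rungs the firm pays out almost all of its earnings, and between rungs it pays almost nothing. It spends much of its *time* on the rungs, which satisfies shareholders. Its exponential protection against a large fall depends on the drift integrated over *space*, which thin rungs barely affect.

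On such rungs value decreases with surplus. The exponent $I_{\rm mon}$ is what remains when this is forbidden, and it still exceeds that of bans.

The advantage over bans depends on the cost being measured proportionally.

**Proposition 5.1.** Replace the guarantee $pV$ by $V-\Delta$, with $\Delta>0$ fixed, and assume only $r<\delta$. Let $z_0(H_\Delta)=\delta\Delta$. Then $\varepsilon\log\Gamma_{\rm ban}$ and $\varepsilon\log\Gamma_{\rm all}$ both converge to $\int_{a_s}^{H_\Delta}2\mu/\sigma^2\,dx$.

## 6. Numerical illustrations

### 6.1. Example 1: affine drift

On $[a_s,\infty)$, let $\sigma$ be constant and $\mu(x)=\mu_0+r(x-a_s)$ with $r\ge0$. Put $s=r/\delta<p$ and $y=(1-p)/(p-s)$. In units of $2\mu_0^2/(\delta\sigma^2)$,
$$I_{\rm ban}=\frac{p^{-2s/(1-s)}-1}{2s},\quad I_{\rm gp}=\frac y2,\quad I_{\rm mon}=y+\frac{s-p(1-s)}2\,y^2,\quad I_{\rm all}=y+\frac s2\,y^2 .$$
At $s=0$, with $\lambda=\log(1/p)$, these become
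$$\lambda,\qquad \tfrac12(e^\lambda-1),\qquad \sinh\lambda,\qquad e^\lambda-1 .$$
For Brownian surplus, the best gambling-proof gain is thus the square root of the best unrestricted gain, to exponential order.

| $s$ | $p$ | $I_{\rm ban}$ | $I_{\rm gp}$ | $I_{\rm mon}$ | $I_{\rm all}$ |
|---|---|---|---|---|---|
| 0 | 0.9 | 0.105 | 0.056 | 0.106 | 0.111 |
| 0 | 0.5 | 0.693 | 0.500 | 0.750 | 1.000 |
| 0 | 0.2 | 1.609 | 2.000 | 2.400 | 4.000 |
| 0.4 | 0.9 | 0.189 | 0.100 | 0.197 | 0.208 |
| 0.4 | 0.7 | 0.761 | 0.500 | 0.990 | 1.200 |
| 0.4 | 0.5 | 1.900 | 2.500 | 6.250 | 10.000 |

**Table 6.1.** Survival exponents in units of $2\mu_0^2/(\delta\sigma^2)$.

At small cost, bans come close to the optimal exponent, but gambling-proof schedules reach only about half of it. At large cost, even the gambling-proof schedule beats the best ban.

### 6.2. Example 2: the calibration of AWZ

The design comparison in AWZ uses $\mu(x)=2+0.04x$, $\sigma=4$ and $\delta=0.1$. Take their buffer-only design as the base, with $a_s=0$ and reported barrier $b^*=11.438$. The following statements involve no limit.

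By Theorem 3.2, no strategy that always gives shareholders as much as their combined design, the ban at $13$, has longer expected survival. By Theorem 4.1, the best gambling-proof cap at a cost of 10% is $0.54\,(x-b^*)^+$. By Corollary 4.1, infinite expected survival is attainable if and only if the guaranteed fraction is at most 40%.

## 7. Conclusion

How far the dividend bans of AWZ can be improved depends on what shareholders are promised. Under the stated assumptions, bans are exactly optimal against their own value function, and optimal in exponent against a fixed loss. Against a proportional loss they can be beaten by an exponential factor, whose exact rate we have found. If the cap must also keep value concave, the best one is (4.1).

The exact optimum over all strategies under a proportional guarantee at a fixed noise level remains open. So does the extension to surplus processes with jumps.

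## A. Proofs

**Preliminaries.** For a schedule $c$, including $c=0$, put
$$\Phi_c(x)=\int_{b^*}^x\frac{\mu-c}{A},\qquad \rho_c=\frac{e^{\Phi_c}}{A},\qquad J(c)=\int_{b^*}^\infty\rho_c .$$
For $f_1,f_2\in\mathcal C$, differentiation gives Green's identity
$$(f_1'f_2-f_1f_2')(b^*)=\int_{a_0}^{b^*}(f_2\,\mathcal Lf_1-f_1\,\mathcal Lf_2)\,\rho_0 . \tag{A.1}$$
On $[a_s,b]$ we have $m_b'(x)=e^{-\Phi_0(x)}\int_x^b\rho_0\ge0$.

Since $(e^{\Phi_0}g')'=(\delta+\omega)g\rho_0$, we have $g'>0$. Put $u=g/g'$ and $w=\delta u-\mu$. Then $Ag''=g'(w+\omega u)$, so
$$u'=1-\frac{u(w+\omega u)}{A},\qquad w'=\delta-\mu'-\frac{\delta u(w+\omega u)}{A}. \tag{A.2}$$
By definition of $b^*$, we have $w<0$ on $[a_s,b^*)$ and $w(b^*)=z(b^*)\ge0$, with equality if $b^*>a_s$. Above $b^*$, (A.2) reads $w'+(\delta u/A)w=\delta-\mu'>0$. Hence $w>0$ and $g''>0$ there.

Finally, any solution $U\in\mathcal C$ of (2.1) with at most linear growth equals $U_c$. This follows from Itô's formula. Indeed, the drift is at most $\mu$, so $\sup_{s\le t}|R_{s\wedge\tau}|$ is integrable, and $e^{-\delta t}\mathbb E|R_{t\wedge\tau}|\to0$ because $r<\delta$.

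**Proof of Lemma 3.1.** Apply Itô's formula to $K_tf(R_t)$. Each payment lowers $f$ by at least its size, and $\mathcal Lf(R_t)\le\delta Y_t-\kappa$. Localisation, Fatou's lemma and monotone convergence give
$$\mathbb E[K_nf(R_n);n<\tau]+\mathbb E\int_{[0,n\wedge\tau]}K\,dD+\kappa\,\mathbb E[T\wedge n]\le f(x)+\delta\,\mathbb E\int_0^{n\wedge\tau}K_tY_t\,dt .$$
For a payment date $s$,
$$e^{-\delta s}+\delta\int_0^{s\wedge n}e^{-\delta(s-t)}dt=e^{-\delta(s-n)^+}.$$
Integrating against $K_s\,dD_s$ and taking expectations yields
$$\mathcal P_D(x)+\delta\,\mathbb E\int_0^{n\wedge\tau}K_tY_t\,dt=\mathbb E\int_{[0,n\wedge\tau]}K\,dD+\mathbb E[K_nY_n;n<\tau].$$
Both sides are at most $e^{\delta n}V(x)$, hence finite.

We have $V\ge0$, $\mathcal LV\le\delta V$, and $V'\ge1$ on $[a_s,\infty)$. Itô's formula from time $n$ onwards therefore gives $Y_n\le V(R_n)$. Also $C:=\sup(V-f)^+$ is finite, because $f'\ge V'$ beyond $b^*$. Combining these facts,
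$$\kappa\,\mathbb E[T\wedge n]\le f(x)-\mathcal P_D(x)+C\,\mathbb P(T>n).$$
The right side is bounded in $n$, so $\mathbb ET<\infty$. Hence $\mathbb P(T>n)\to0$, and letting $n\to\infty$ proves the claim. ∎

**Proof of Theorem 3.1.** Put $d=\delta(V-F)(b^*)\ge0$ and $f=V+(\kappa+d)m_B$. Then $f\ge0$, and $f'\ge1$ on $[a_s,\infty)$.

Below $b^*$ we have $\mathcal LV-\delta F=\delta(V-F)\le d$, since $V-F$ is non-decreasing. Above $b^*$ we have $\mathcal LV-\delta F=\mu-\delta F$. This function is decreasing, is at most $d$ at $b^*$, and equals $-\kappa$ at $B$.

Since $\mathcal Lm_B=-1$ below $B$ and $\mathcal Lm_B=0$ above $B$, it follows that $\mathcal Lf\le\delta F-\kappa$. Apply Lemma 3.1 and use $\mathcal P_D(x)\ge F(x)$. ∎

**Proof of Theorem 3.2.** Put $\zeta=\delta V_b-\mu$, so that $\kappa_b=\zeta(b)=w(b)>0$. On $[a_s,b^*]$ the function $z$ is increasing, so $\zeta\le z\le z(b^*)=0$. On $[b^*,b]$ the function $\zeta$ is convex. Hence $\zeta\le\kappa_b$ on $[a_s,b]$. Beyond $b$, $\zeta$ is increasing, so $\zeta\ge\kappa_b$.

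Let $f=V_b+\kappa_bm_b$. Then $\mathcal Lf=\delta V_b-\kappa_b$ below $b$, and $\mathcal Lf=\mu\le\delta V_b-\kappa_b$ above $b$. On $(a_s,b)$,
$$\big((f'-1)e^{\Phi_0}\big)'=(\zeta-\kappa_b)\rho_0\le0 .$$
As $f'=1$ on $[b,\infty)$, we obtain $f'\ge1$ on $[a_s,\infty)$. Lemma 3.1 applies. ∎

**Proof of Theorem 4.1.** (i) Below $b^*$, the function $pV$ solves (2.1) with $c=0$. Above $b^*$, the left side of (2.1) is $-pz+(1-p)c_p=0$. Hence $U_{c_p}=pV$. Its slope is $p<1$ wherever $c_p>0$, so $c_p$ is voluntary.

(ii) Write $U=U_c$. Every voluntary schedule satisfies $\mathcal LU\le\delta U$. Applying (A.1) to $U$ and $V$ gives
$$U'(b^*)\,V(b^*)\le U(b^*). \tag{A.3}$$
For $x>b^*$, concavity and (A.3) give
$$U(x)\ge U(b^*)+U'(x)(x-b^*)\ge U'(x)V(x).$$
Concavity and $U\ge pV$ also force $U'\ge p$ on $[b^*,\infty)$. By (2.1),
$$c\,(1-U')=\delta U-\mu U'-AU''\ge U'z>0\quad\text{a.e. on }(b^*,\infty).$$
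Thus $U'<1$ and $c\ge zU'/(1-U')\ge c_p$ almost everywhere on that interval. Below $b^*$ we have $c\ge0=c_p$.

Let $Z=R^c-R^{c_p}$, stopped when either process reaches $a_0$. The function $c_p$ is non-decreasing, and $R^c$ spends no time in null sets. So $c(R^c_t)\ge c_p(R^{c_p}_t)$ for almost every $t$ with $Z_t>0$. Itô's formula and the Lipschitz bounds give, after localisation,
$$\mathbb E(Z_t^+)^2\le C\int_0^t\mathbb E(Z_s^+)^2\,ds .$$
By Gronwall's lemma, $R^c\le R^{c_p}$. Since $\omega$ is non-increasing, $T^c\le T^{c_p}$. ∎

**Proof of Corollary 4.1.** The first claim is Theorem 3.1. If $p\le r/\delta$, the drift above $b^*$ is
$$\mu-c_p=\mu(b^*)+\frac{r-p\delta}{1-p}(x-b^*)\ge\mu(b^*)>0 .$$
As $\sigma$ is bounded, the scale integral $\int^\infty e^{-\Phi_{c_p}}$ converges. With positive probability the firm therefore reaches $[b^*+1,\infty)$ alive and never returns to $b^*$. ∎

For the remaining proofs, let $h\in\mathcal C$ solve $\mathcal Lh=0$ with $h'(a_0)=1$. Put $G=h(b^*)/h'(b^*)$ and recall that $m^*=m_{b^*}(b^*)$.

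**Lemma A.1.** For $b\ge b^*$, we have $m_b(b^*)=m^*+G\int_{b^*}^b\rho_0$. For any schedule, $m_c(b^*)\le m^*+GJ(c)$, with equality if $c=0$ below $b^*$.

*Proof.* For the first claim, apply (A.1) to $m_b-m_{b^*}$ and $h$.

Under a schedule the diffusion does not explode. Its mean descent time from $x>a_s$ to $a_s$, finite or not, is therefore
$$\int_{a_s}^xe^{-\Phi_c(y)}\Big(\int_y^\infty\rho_c\Big)dy$$
(Karlin and Taylor, 1981, Chapter 15). If $J(c)=\infty$, both sides of the claim are infinite.

Otherwise each cycle between $a_s$ and $a_s+1$ has finite mean and a fixed positive chance of liquidation, so $m_c$ is finite. Then $m_c\in\mathcal C$ and $\mathcal Lm_c=-1+cm_c'$. The descent formula gives $m_c'\ge0$ on $[a_s,\infty)$ and $m_c'(b^*)=J(c)$. Now (A.1) yields
$$J(c)h(b^*)-\big(m_c(b^*)-m^*\big)h'(b^*)=\int_{a_s}^{b^*}h\,c\,m_c'\,\rho_0\ge0 .$$
The integral vanishes if $c=0$ below $b^*$. ∎

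For bans we also need
$$\inf_{x>a_0}\frac{V_b(x)}{V(x)}=p_b:=\frac{g'(b^*)}{g'(b)}. \tag{A.4}$$
This holds because $V_b=p_bV$ below $b^*$ and $V_b'\ge p_b$ above $b^*$. The number $p_b$ decreases in $b\ge b^*$.

**Proof of Corollary 4.2.** Let $\gamma$ be the positive root of $A\gamma^2+\mu\gamma=\delta$. Since $g$ is positive and increasing, $g'(b)\sim Ce^{\gamma b}$ with $C>0$. By (A.4), admissible bans have $e^{\gamma b}=O(1/p)$. Lemma A.1 then gives $m_b(b^*)=O(p^{-\mu/(A\gamma)})$.

With $k=p\delta/(1-p)$,
$$J(c_p)=\frac1A\int_0^\infty e^{(\mu y-ky^2/2)/A}\,dy .$$
This Gaussian integral has logarithm $\tfrac12\Theta(1/p-1)+O(\log(1/p))$.

For the last claim, apply (3.1) with $B=b^*+(\mu/\delta)(1/p-1)+1$, for which $\kappa=p\delta$, and use Lemma A.1. ∎

From now on, $A$ is replaced by $\varepsilon A$ in $\mathcal L$, $\Phi_c$, $\rho_c$ and (A.2). Constants $C$ depend neither on $\varepsilon$ nor on the schedule.

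**Lemma A.2.** As $\varepsilon\downarrow0$:

(i) $b^*\to a_s$, and $\sup_{[b^*,y]}|u-\mu/\delta|\to0$ for each fixed $y>a_s$. Consequently $V-v$, which is constant on $[b^*,\infty)$, tends to zero there.

(ii) $m^*/G$ is bounded away from zero and infinity, and $m^*$ is bounded away from zero.

*Proof.* (i) Fix $\eta>0$ and suppose $b^*>a_s+3\eta$. On $[a_s,b^*)$ we have $-\mu\le w<0$, so $u'\ge1$. Hence $u\ge\eta$ on $[a_s+\eta,a_s+3\eta]$, and there
$$w'\ge\delta-r+\frac{\delta\eta\,|w|}{\varepsilon A}.$$
The last term forces $w(a_s+2\eta)=o(1)$. The term $\delta-r$ then gives $w(a_s+3\eta)>0$ for small $\varepsilon$, a contradiction. So $b^*\to a_s$.

At points of $[a_0,y]$ where $w>0$, we have $\delta u>\mu$, so $w'\le C-w/(C\varepsilon)$. Since $w(a_0)<0$, this gives $w\le C^2\varepsilon$ on $[a_0,y]$. Finally, $w\ge0$ beyond $b^*$, and $V(b^*)=u(b^*)$.

(ii) Applying (A.1) to $(m_{b^*},h)$ and to $(V,h)$ gives
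$$\frac{m^*}{G}=\int_{a_0}^{b^*}\frac{h}{h(b^*)}\,\rho_0,\qquad G\ge V(b^*).$$
The function $h$ is increasing and $\mu\rho_0=(e^{\Phi_0})'$. The integral is therefore at most $1/\min_{[a_0,b^*]}\mu$.

Since $e^{\Phi_0}h'$ is non-decreasing, $h'\le Ch'(b^*)$ on $[b^*-\varepsilon,b^*]\cap[a_0,\infty)$. On this set $h/h(b^*)\ge1-C\varepsilon/G\ge1/2$ for small $\varepsilon$. In particular $b^*-\varepsilon>a_0$. On the same set $\rho_0\ge1/(C\varepsilon)$, which bounds $m^*/G$ from below. The bound on $m^*$ follows from $G\ge V(b^*)\to\mu(a_s)/\delta$. ∎

**Proof of Theorem 5.1.** By Lemmas A.1 and A.2, uniformly over schedules,
$$\varepsilon\log\frac{m_c(b^*)}{m^*}\le\varepsilon\log\big(1+J(c)\big)+o(1),$$
with equality if $c=0$ below $b^*$. Similarly, for fixed $b>a_s$,
$$\varepsilon\log\frac{m_b(b^*)}{m^*}\to\int_{a_s}^b\frac\mu A. \tag{A.5}$$

*Step 1: bans.* Since $g'=g/u$, Lemma A.2 gives
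$$\log\frac1{p_b}=\int_{b^*}^b\frac1u-\log\frac{u(b)}{u(b^*)}\to\int_{a_s}^b\frac{\delta-\mu'}{\mu}.$$
By (A.4), the highest admissible ban tends to $\hat b$. Now (A.5) and monotonicity in $b$ give $I_{\rm ban}$.

*Step 2: gambling-proof schedules.* By Theorem 4.1 it suffices to consider $c_p$. Above $b^*$, we have $\mu-c_p=(N+o(1))/(1-p)$ uniformly. The function $N$ is positive before $H$ and negative after it. Laplace's method gives
$$\varepsilon\log\int_{b^*}^{H+1}\rho_{c_p}\to\int_{a_s}^H\frac{N}{(1-p)A}=I_{\rm gp}.$$
Beyond $H+1$ we have $\mu-c_p\le-1/C$. Since $(e^{\Phi_{c_p}})'=(\mu-c_p)\rho_{c_p}$, the remaining integral is at most $Ce^{\Phi_{c_p}(H+1)}$ and does not change the limit.

*Step 3: upper bound for all strategies.* Apply (3.1) with a fixed $B>H$. Then $\kappa\to-N(B)>0$, so $\Gamma_{\rm all}\le C\,m_B(b^*)/m^*$. Use (A.5) and let $B\downarrow H$.

*Step 4: the ladder.* Fix $\theta\le0$. We construct voluntary schedules with $U_c\ge pV$ and $U_c'\ge\theta$ whose exponents are, up to an arbitrarily small error, at least
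$$I_\theta=\int_{a_s}^H\frac1A\Big(\mu-\frac{pz_0}{1-\theta}\Big). \tag{A.6}$$
Taking $\theta=0$ gives the lower bound $I_{\rm mon}$. Letting $\theta\to-\infty$ gives the lower bound $I_{\rm all}$.

Take $q\in(p,1)$, and let $H_q$ be the zero of $N_q=\mu-q\delta v$. Fix a compact interval $Q\subset(a_s,H_q)$ and $\eta\in(0,1)$. Put
$$\alpha=q-\theta>0,\qquad \beta=\frac{qz_0}{\mu},\qquad \beta_\eta=(1-\eta)\beta .$$
Since $N_q=\mu(1-q-\beta)$, we have $0<\beta<1-q$ on $Q$.

Split $Q$ into $n$ equal cells. On each cell take the tent that vanishes at both ends, rises with slope $\min_{\rm cell}\beta_\eta$ and falls with slope $-\alpha$. Round off its three corners inside the cell, keeping the slope between these two values and changing it only on a fraction $1/n$ of the cell. This gives a function $\varphi_n\in C^2$, supported in $Q$ and independent of $\varepsilon$, with
$$-\alpha\le\varphi_n'\le\beta_\eta\ \text{ on }Q,\qquad \sup|\varphi_n|\to0 .$$
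Define
$$U=qV+\varphi_n,\qquad c=\frac{qz+\delta\varphi_n-\mu\varphi_n'-\varepsilon A\varphi_n''}{1-q-\varphi_n'}\,\mathbf 1_{\{x>b^*\}} .$$

Take $n$ large and then $\varepsilon$ small, so that in particular $b^*<\min Q$. Outside $Q$ we have $c=c_q$. On $Q$ the denominator is at least $1-q-\beta>0$. The numerator is at least $\eta qz_0$ minus an arbitrarily small error, so it is positive. Thus $c$ is a schedule.

By construction $U$ solves (2.1), so $U=U_c$. Moreover $U'\ge\theta$ everywhere, and $U'<1$ above $b^*$, so $c$ is voluntary. Also $U\ge pV$ once $\sup|\varphi_n|\le(q-p)V(b^*)$.

For small $\varepsilon$, the drift $\mu-c$ is positive between $b^*$ and $Q$. On $Q$ it converges uniformly to $(N_q-\delta\varphi_n)/(1-q-\varphi_n')$. Integrating $\rho_c$ near the right end of $Q$ gives
$$\liminf_{\varepsilon\downarrow0}\varepsilon\log J(c)\ge\int_Q\frac{N_q-\delta\varphi_n}{A\,(1-q-\varphi_n')} .$$
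As $n\to\infty$, the slopes $\beta_\eta$ and $-\alpha$ occupy local proportions in the ratio $\alpha:\beta_\eta$. The right side therefore tends to
$$\int_Q\frac{N_q}{A(\alpha+\beta_\eta)}\Big(\frac{\alpha}{1-q-\beta_\eta}+\frac{\beta_\eta}{1-\theta}\Big).$$
Let $\eta\downarrow0$, and use $N_q=\mu(1-q-\beta)$ together with the identity
$$\alpha(1-\theta)+\beta(1-q-\beta)=(\alpha+\beta)(1-\theta-\beta).$$
The integrand becomes $\big(\mu-qz_0/(1-\theta)\big)/A$. Letting $Q\uparrow(a_s,H_q)$ and then $q\downarrow p$ gives (A.6).

*Step 5: upper bound for monotone schedules.* Assume (5.1), and define
$$\Psi(y)=\int_{a_s}^y\frac{\mu-pz_0}{A}+\frac{\mu(y)N(y)}{\delta A(y)} .$$
Then $\Psi(H)=I_{\rm mon}$. Since $\mu-pz_0=N+p\mu$,
$$\Psi'=\frac NA+\Big(\frac\mu A\Big)'\frac N\delta+\frac{\mu\mu'}{\delta A}>0\quad\text{a.e. on }(a_s,H). \tag{A.7}$$

Let $c$ be monotone with $U=U_c\ge pV$, and put $\varphi=U-pV\ge0$. Fix $\eta\in(0,1)$ and set
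$$S=\{y>b^*:\delta U(y)-\mu(y)\le\eta\}.$$
For small $\varepsilon$ we have $S\subset(b^*,H^\eta]$, where $N(H^\eta)=-2\eta$. Note that $H^\eta\downarrow H$ as $\eta\downarrow0$.

We first bound $\Phi_c$ on $S$. By (A.3) and $U\le V$, we have $0\le U'(b^*)\le1$. Above $b^*$, voluntariness gives $(e^{\Phi_0}U')'\le\delta V\rho_0=(\delta V/\mu)(e^{\Phi_0})'$. Hence $0\le U'\le C$ on $[b^*,H^\eta]$. Because $U'\ge0$, (2.1) gives
$$c\ge c\,(1-U')=pz+\delta\varphi-\mu\varphi'-\varepsilon AU''\quad\text{above }b^* .$$
Divide by $A$ and integrate by parts, using that $\varphi\ge0$ and that $\mu/A$ is non-decreasing. This yields
$$\varepsilon\Phi_c(y)\le\int_{b^*}^y\frac{\mu-pz}{A}+\frac{\mu(y)}{A(y)}\,\varphi(y)+C\varepsilon,\qquad b^*\le y\le H^\eta .$$
On $S$ we have $\delta\varphi\le N+\eta+o(1)$. Therefore, uniformly in $c$,
$$\sup_S\,\varepsilon\Phi_c\le\max_{[a_s,H^\eta]}\Psi+C\eta+o(1). \tag{A.8}$$

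Next we show that $S$ controls $J(c)$. Above $b^*$, (2.1) is equivalent to $\big((1-U')e^{\Phi_c}\big)'=(\mu-\delta U)\rho_c$. Hence
$$\int_{b^*}^y(\delta U-\mu)\rho_c\le1\qquad\text{whenever }U'(y)\le1 .$$
There are arbitrarily large such $y$. Otherwise $U'>1$ on some half-line $(y_0,\infty)$, and voluntariness forces $c=0$ almost everywhere there. The Markov property then gives $U\le U(y_0)$ on that half-line, a contradiction.

Letting $y\to\infty$ along such points gives
$$\eta\int_{(b^*,\infty)\setminus S}\rho_c\le1+\int_S\mu\,\rho_c .$$
Thus $J(c)\le(C/\eta)\big(1+\varepsilon^{-1}\sup_Se^{\Phi_c}\big)$. Use (A.8), let $\varepsilon\downarrow0$ and then let $\eta\downarrow0$. By (A.7), $\limsup\varepsilon\log\Gamma_{\rm mon}\le\Psi(H)=I_{\rm mon}$.

*Step 6: strict inequalities.* Since $z_0>0$ above $a_s$, we have $I_{\rm gp}<I_{\rm mon}<I_{\rm all}$.

Let $U_0$ solve $\mu U_0'=\delta U_0$ with $U_0(a_s)=pv(a_s)$. Then $U_0'(a_s)=p$ and $(\log U_0')'=(\delta-\mu')/\mu>0$, so $U_0'(\hat b)=1$. It follows that $\varphi=U_0-pv$ is positive above $a_s$, and that $N(\hat b)=\delta\varphi(\hat b)>0$. Hence $\hat b<H$ and $I_{\rm ban}<I_{\rm all}$.

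Finally, $pz_0+\delta\varphi-\mu\varphi'=0$. Under (5.1), the integration by parts of Step 5 and (A.7) give
$$I_{\rm ban}=\int_{a_s}^{\hat b}\frac{\mu-pz_0+\mu\varphi'-\delta\varphi}{A}\le\Psi(\hat b)<\Psi(H)=I_{\rm mon}.\qquad∎$$

**Proof of Proposition 5.1.** For the upper bound, apply (3.1) with $p=1$ and a fixed $B>H_\Delta$. Then $\kappa\to z_0(B)-\delta\Delta>0$. Use Lemma A.2 and (A.5), and let $B\downarrow H_\Delta$.

For the lower bound, fix $b\in(a_s,H_\Delta)$. For small $\varepsilon$ we have $b>b^*$ and $V_b'\le V'$, with equality beyond $b$. Hence
$$\sup(V-V_b)=V(b)-u(b)\to z_0(b)/\delta<\Delta .$$
The ban at $b$ is therefore admissible for small $\varepsilon$. Use (A.5) and let $b\uparrow H_\Delta$. ∎
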